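\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Cluster-and-tail states at the loss of synchrony in systems of globally pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which state takes over when complete synchrony becomes unstable in a system of $N$ identical, globally pulse-coupled oscillators. The pulses are assumed to preserve the order of the phases, and the phase response curve $Z\in C^3[0,2\pi]$ vanishes at the threshold. Let $Z'(0)<0$ and let $\nu=Z'(2\pi)$ be close to zero. If $Z''(2\pi)>0$, we prove that a neighborhood of synchrony contains exactly one stable phase-locked state, and that this state attracts all initial conditions with distinct phases in the neighborhood. Neither the width of the neighborhood nor the range of $\nu$ depends on $N$. Beyond the instability, the state consists of one cluster followed by an almost uniformly spread tail of about $\nu N/|Z'(0)|$ oscillators, no three of which coincide. If $Z''(2\pi)<0$ and $N$ is large, almost every orbit leaves the neighborhood once synchrony is unstable. For fixed $N$, we also give a condition on the curvatures under which the local attractor is unique when both slopes $Z'(0)$ and $Z'(2\pi)$ are close to zero.
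\end{abstract}

\section{Introduction}

Pulse-coupled oscillators are a standard model for populations of neurons, pacemaker cells and fireflies \cite{MS,GE}. Much of their theory concerns the conditions under which all units fire together. If one wants to weaken synchrony by changing the response of the individual units, it is just as important to know what the population does after these conditions have failed.

For identical oscillators with global coupling, Goel and Ermentrout \cite{GE} expressed the multipliers of the synchronous state through the slopes of the phase response curve (PRC) on the two sides of the threshold. Stability criteria for cluster states were developed in \cite{AC}. The work closest to ours is that of L\"ucken and Yanchuk \cite{LY,LY2}. They showed that every multiplier belongs to an invariant subspace in which the population is split into two clusters. When the two slopes differ, the multipliers cross the unit circle one after another, and each crossing creates or removes a two-cluster state. They also derived stability conditions for these states in large populations. In their numerical example, the branches are unstable at birth and become stable only further away. This leaves open whether the cascade of bifurcations produces an attractor near synchrony, and what that attractor looks like.

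In this paper we answer this question when one slope passes through zero while the other remains negative. For large populations, this is the generic way in which synchrony is lost. The outcome is decided by the sign of the curvature of the PRC on the critical side of the threshold. For one sign and large $N$, almost every orbit leaves a fixed neighborhood of synchrony. For the other sign, this neighborhood contains a single attractor. It consists of one large cluster and a tail of oscillators, which detach one at a time as the slope increases. We call this state a \emph{comet}. At a fixed small distance beyond the instability, its number of distinct phases is proportional to $N$, so it cannot be found within the two-cluster subspaces. The proofs apply to the exact return map at any fixed coupling strength for which the phase order is preserved. They are uniform in $N$, and therefore cover a number of successive bifurcations that is proportional to $N$.

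Several related scenarios are known. For phase oscillators with smooth coupling, all eigenvalues of the synchronous state vanish simultaneously, and the typical local picture is a collision with two-cluster saddles \cite{AS,BP}. Kirst, Geisel and Timme \cite{KGT} found a sequence of $N-1$ desynchronizing bifurcations in a pulse-coupled model with partial reset, in which clusters of decreasing size lose stability. The detachment of a solitary oscillator was described for attractive and repulsive coupling in \cite{MPR}. To our knowledge, the comet and its attraction property have not been established before. Our method uses saturated equilibria and Volterra's Lyapunov function, both taken from population dynamics \cite{Goh,TA,HS}. The main work is an estimate for this function that does not deteriorate as $N$ grows.

Section~\ref{sec:system} fixes the model, and Sec.~\ref{sec:gaps} rewrites it in terms of the gaps between neighboring phases. The main results are stated in Sec.~\ref{sec:loss}. We determine the shape of the comet in Sec.~\ref{sec:shape} and its stability in Sec.~\ref{sec:stab}, where we also treat PRCs with two vanishing slopes. An example follows in Sec.~\ref{sec:example}. The Lyapunov estimate is proved in the Appendix.

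\section{The system}\label{sec:system}

We use the model of \cite{GE,LY}. There are $N\ge2$ phases $\varphi_0,\dots,\varphi_{N-1}\in[0,2\pi]$, which grow with unit speed. An oscillator that reaches $2\pi$ is reset to $0$ and emits a pulse, which changes every other phase according to
\[
\varphi\mapsto\varphi+\varepsilon Z(\varphi),\qquad \varepsilon=\varkappa/N .
\]
Here $\varkappa>0$ is the coupling strength and $Z$ is the PRC. Simultaneous pulses are applied one after another. Throughout the paper we assume
\begin{equation}\label{eq:standing}
Z\in C^3[0,2\pi],\qquad Z(0)=Z(2\pi)=0,\qquad 1+\varepsilon Z'>0 .
\end{equation}
The derivatives of $Z$ at $0$ and $2\pi$ are one-sided and need not agree. The last condition holds for any given PRC if $N$ is large. It ensures that the oscillators keep their cyclic order and that no pulse carries an oscillator across the threshold.

\section{Dynamics of the gaps}\label{sec:gaps}

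In this section we bring the return map into a form that resembles a model of competing species. Label the oscillators in the order of firing, and let $s_0\le\dots\le s_{N-1}$ be their phase lags, that is, the negatives of the unwrapped phases up to a common constant. The lags can be taken constant between pulses. When oscillator $j$ fires, oscillator $i$ has the phase $s_j-s_i$ modulo $2\pi$. Hence the pulse of $j$ acts as
\begin{equation}\label{eq:pulse}
s_i\mapsto s_i+\varepsilon h(s_i-s_j),\qquad
h(x)=\begin{cases}h_+(x)=-Z(2\pi-x),&x\ge0,\\ h_-(x)=-Z(-x),&x\le0.\end{cases}
\end{equation}
The return map $K$ consists of the pulses $j=0,\dots,N-1$, which we call a burst.

As coordinates we take the gaps $g_i=s_i-s_{i-1}\ge0$, $i=1,\dots,N-1$. Their sum $w$ is the width of the population, and $g=0$ is the synchronous state. The pulse of $j$ multiplies $g_i$ by the positive factor $1+\varepsilon u_{ij}$, where
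\begin{equation}\label{eq:u}
u_{ij}=\int_0^1h_\pm'(s_{i-1}-s_j+\tau g_i)\,d\tau ,
\end{equation}
with $h_+$ for $j<i$ and $h_-$ for $j\ge i$. Evaluating $u_{ij}$ just before the pulse of $j$, we obtain
\begin{equation}\label{eq:K}
K(g)_i=g_i\,e^{F_i(g)},\qquad F_i(g)=\sum_{j=0}^{N-1}\ln(1+\varepsilon u_{ij}).
\end{equation}
The growth rates $F_i$ are continuously differentiable, also where gaps vanish. At $g=0$ they give the multipliers found in \cite{GE},
\begin{equation}\label{eq:mult}
e^{F_i(0)}=(1+\varepsilon Z'(2\pi))^i\,(1+\varepsilon Z'(0))^{N-i}.
\end{equation}
The coordinate axes are the two-cluster subspaces of \cite{LY}. A perturbation that changes the order within a cluster is turned into one with $g\ge0$ by relabeling, so stability can be decided in the orthant $g\ge0$.

Fixed points of $K$ are phase-locked states. At a fixed point, $F_i=0$ whenever $g_i>0$. We call a fixed point \emph{saturated} if $F_i\le0$ for all $i$. A fixed point that is not saturated is unstable, because one of its closed gaps grows geometrically once it is opened.

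Saturated fixed points exist for a general reason, which we adapt from \cite{HS}. Suppose that, for some positive weights $d_i$, the map $K$ sends the simplex $\{g\ge0:\sum d_ig_i\le\eta\}$ into $\{\sum d_ig_i<\eta\}$. For small $\delta>0$, Brouwer's theorem gives a fixed point of $K+\delta(1,\dots,1)$ in the simplex. It satisfies $g_i(1-e^{F_i})=\delta$, so that $F_i<0$ for all $i$. Any limit point as $\delta\to0$ is a saturated fixed point of $K$.

\section{Loss of stability of the synchronous state}\label{sec:loss}

By \eqref{eq:mult}, synchrony is stable if both slopes of the PRC are negative, and it is unstable in large populations if one of them is positive. We let $Z'(2\pi)$ pass through zero and write
\[
\nu=Z'(2\pi),\qquad \alpha=-Z'(0),\qquad b=Z''(2\pi).
\]
For $\nu>-\alpha$, the largest multiplier is $\lambda=(1+\varepsilon\nu)^{N-1}(1-\varepsilon\alpha)$.

Fix $\varkappa>0$ and $M\ge1$, and consider PRCs with
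\begin{equation}\label{eq:class}
|Z'|,\,|Z''|,\,|Z'''|\le M,\qquad \alpha\ge1/M,\qquad |b|\ge1/M .
\end{equation}
Our main result is that there are constants $\eta,\nu_0>0$ and $N_0$, \emph{depending only on $\varkappa$ and $M$}, such that the following statements hold in
\[
U=\{g\ge0:\ w\le\eta\}
\]
for all $Z$ and $N$ satisfying \eqref{eq:standing}, \eqref{eq:class} and $|\nu|\le\nu_0$.

\begin{itemize}
\item[(I)] \emph{Let $b>0$. Then $U$ is forward invariant and contains exactly one saturated fixed point $g^*$. It is asymptotically stable and attracts every $g\in U$ that has $g_i>0$ whenever $g_i^*>0$. In particular, it attracts all states in $U$ with distinct phases. All other fixed points in $U$ are unstable.}

\item[(II)] \emph{Let $b>0$. Then $g^*=0$ if and only if $\lambda\le1$. For $\lambda>1$, the state $g^*$ consists of a leading cluster of $k=N-m$ oscillators and a tail of}
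\begin{equation}\label{eq:m}
m=\frac{\nu N}{\alpha}\,(1+O(\nu))+O(1)
\end{equation}
\emph{oscillators, no three of which coincide. Their lags behind the cluster are}
\begin{equation}\label{eq:lags}
s^*_{k-1+r}-s^*_0=\frac{\alpha r}{bN}\,(1+O(\nu))+O(1/N),\qquad r=1,\dots,m .
\end{equation}

\item[(III)] \emph{Let $b<0$, $N\ge N_0$ and $\lambda\ge1$. Then every orbit starting in $U$ with $g_{N-1}>0$ leaves $U$.}
\end{itemize}

Except in Sec.~\ref{sec:special}, the constants in $O(\cdot)$ and the positive constants $c,C$ depend only on $\varkappa$ and $M$. We put $\nu_0=\eta/(16M)$ and decrease $\eta$ finitely many times, always in terms of $\varkappa$ and $M$ alone.

The proofs use only that each pulse occurs once per burst, in a fixed order. They therefore cover the other slope as well. The reflection $s_i\mapsto-s_{N-1-i}$ replaces $h(x)$ by $-h(-x)$ and reverses the order of the pulses. Thus (I)--(III) also hold with $\nu=Z'(0)$, $\alpha=-Z'(2\pi)$ and $b=-Z''(0)$, with the gaps numbered backwards. In that case the tail runs ahead of the cluster.

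Statement (III) is quickly proved. Take $N_0$ so large that $\varepsilon M\le1/2$. During a burst, each gap then stays between $e^{-2\varkappa M}$ and $e^{\varkappa M}$ times its initial value. Since $h_+''(0)=-b>0$, we have $h_+'(x)\ge\nu+|b|x/2$ on $[0,e^{\varkappa M}\eta]$ for small $\eta$. Consequently $u_{N-1,j}\ge\nu+cg_{N-1}$ for $j<N-1$, while $u_{N-1,N-1}\ge-\alpha-Cg_{N-1}$. After adjusting the constants, this gives
\[
F_{N-1}(g)\ge\ln\lambda+\varepsilon\,\bigl(c(N-1)-C\bigr)\,g_{N-1},\qquad g\in U .
\]
For large $N_0$ the bracket is positive. A positive last gap then grows at least geometrically for as long as the orbit remains in $U$, which proves (III).

\section{Shape of the comet}\label{sec:shape}

In this section we assume $b>0$. We show that $U$ contains a saturated fixed point, and that every nonzero saturated fixed point in $U$ has the form described in (II). Uniqueness will follow in Sec.~\ref{sec:stab}.

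\subsection{The width and the leading cluster}

We have $h_+'(0)=\nu$, $h_+''(0)=-b$ and $h_-'(0)=-\alpha$. For small $\eta$, therefore,
\begin{equation}\label{eq:hbounds}
h_+''\le-b/2\ \text{ and }\ h_+'\le\nu\ \text{ on }[0,\eta],\qquad h_-'\le-\alpha/2\ \text{ on }[-\eta,0].
\end{equation}
Consider the pulse of $j$ in a state of $U$, and put $p=s_{N-1}-s_j$ and $q=s_j-s_0$, so that $p+q=w$. The width changes by
\[
\varepsilon\bigl(h(p)-h(-q)\bigr)\le\varepsilon\Bigl(\nu p-\frac b4p^2-\frac\alpha2q\Bigr)\le\varepsilon\Bigl(\nu w-\frac b4(p^2+q^2)\Bigr),
\]
where we used $\alpha/2\ge|\nu|+b\eta/4$. The new width is thus at most
\[
f(w)=w+\varepsilon\Bigl(\nu w-\frac b8w^2\Bigr).
\]
For small $\eta$, the function $f$ is increasing on $[0,\eta]$, and $f(\eta)<\eta$ by the choice of $\nu_0$. Hence every pulse maps $U$ into $\{w<\eta\}$, and by Sec.~\ref{sec:gaps} there is a saturated fixed point in $U$.

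Put $\nu_+=\max(\nu,0)$. The interval $[0,8\nu_+/b]$ is invariant under $f$, and $f(w)<w$ to the right of it. Every fixed point in $U$ therefore satisfies
\begin{equation}\label{eq:width}
w\le8\nu_+/b\quad\text{at every stage of the burst.}
\end{equation}

Next, \eqref{eq:hbounds} and $\ln(1+x)\le x$ give $F_i\le\varepsilon(N\nu_+-(N-i)\alpha/2)$ on $U$. Define
\[
n=\lfloor2N\nu_+/\alpha\rfloor\le\eta N/8,\qquad i_0=N-n,\qquad T=\{i_0,\dots,N-1\}.
\]
With $\gamma=\varepsilon((n+1)\alpha/2-N\nu_+)>0$, we obtain
\begin{equation}\label{eq:head}
F_i\le-\gamma\quad\text{on }U\quad\text{for all } i\notin T .
\end{equation}
Thus the first $i_0$ oscillators always contract to one cluster.

If $n=0$, then all gaps decay geometrically and $\lambda<1$, so (I) and (II) hold. From now on let $n\ge1$. Then $\nu>0$ and $1/N\le2\nu/\alpha$, which gives
\begin{equation}\label{eq:small}
\varepsilon=O(\nu),\qquad \varepsilon n=O(\nu).
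\end{equation}
In particular, we may assume $\varepsilon M\le1/2$ and $i_0\ge N/2\ge2$.

\subsection{The tail}

Let $g^*\in U$ be any saturated fixed point. By \eqref{eq:head}, $g_i^*=0$ for $i\notin T$. We mark all quantities along its burst by a star, and write $\Lambda_i^t$ for the product of the factors $1+\varepsilon u^*_{ij}$ over the first $t$ pulses. After $t$ pulses, the $i$-th gap equals $\Lambda_i^tg_i^*$.

Let $i\ge i_0-1$. By \eqref{eq:width}, the factors with $j<i$ are $1+\varepsilon O(\nu)$. There are at most $n+1$ other factors, each of the form $1+O(\varepsilon)$. With \eqref{eq:small} this gives
\begin{equation}\label{eq:Lambda}
\Lambda_i^t=1+O(\nu),\qquad i\ge i_0-1,\quad 0\le t\le N .
\end{equation}

We now compare the growth rates of the gaps $i$ and $i+1$, where $i_0-1\le i\le N-2$. For $j\ne i$, the numbers $u_{ij}^*$ and $u^*_{i+1,j}$ are averages of the same function $h_\pm'$ over two adjacent intervals. Their difference equals $-h_\pm''$ at an intermediate point, multiplied by half the total length of the intervals. For $j=i$, the intervals lie on opposite sides of the threshold. Using \eqref{eq:width} and \eqref{eq:Lambda}, we find
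\begin{equation}\label{eq:udiff}
u^*_{ij}-u^*_{i+1,j}=\begin{cases}
\frac b2\,(g_i^*+g_{i+1}^*)(1+O(\nu)),&j<i,\\[2pt]
-\alpha\,(1+O(\nu)),&j=i,\\[2pt]
O(g_i^*+g_{i+1}^*),&j>i .
\end{cases}
\end{equation}
The first case occurs $N(1+O(\nu))$ times and the last at most $n$ times. Since $\ln(1+\varepsilon u)-\ln(1+\varepsilon u')=\varepsilon(u-u')(1+O(\varepsilon))$, summation over $j$ yields
\begin{equation}\label{eq:Fdiff}
F_i^*-F_{i+1}^*=\frac{\varkappa b}2\Bigl[(g_i^*+g_{i+1}^*)(1+O(\nu))-\ell\,(1+O(\nu))\Bigr],\qquad \ell=\frac{2\alpha}{bN}.
\end{equation}
This balance between the curvature of the PRC and its corner at the threshold determines the tail.

If $g_i^*>0$, then $F^*_{i-1}\le0=F_i^*$, and \eqref{eq:Fdiff} for the pair $i-1,i$ bounds $g_i^*$. Thus
\begin{equation}\label{eq:gapbound}
g_i^*\le\ell\,(1+C\nu)=O(1/N)\quad\text{for all }i .
\end{equation}
Inserting this bound into \eqref{eq:Fdiff}, we get
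\begin{equation}\label{eq:Fdiff2}
F_i^*-F_{i+1}^*=\frac{\varkappa b}2\,(g_i^*+g_{i+1}^*-\ell)+O(\nu/N).
\end{equation}
For use in the Appendix, we note that \eqref{eq:Lambda}, \eqref{eq:udiff} and \eqref{eq:gapbound} also imply
\begin{equation}\label{eq:Lambdadiff}
\Lambda_i^t-\Lambda_{i+1}^t=O(1/N),\qquad i,\,i+1\in T .
\end{equation}

Suppose that $g_i^*>0$ and $g_{i+1}^*=0$. Then $F_i^*=0$, and \eqref{eq:gapbound} and \eqref{eq:Fdiff2} give $F_{i+1}^*\ge-C\nu/N$. If the next gap $g^*_{i+2}$ existed and were closed too, \eqref{eq:Fdiff2} would give
\[
F^*_{i+2}\ge\frac{\varkappa\alpha-C\nu}{N}>0,
\]
contrary to saturation. Now assume $g^*\ne0$, and let $k\ge i_0$ be the index of its first open gap. We have shown that no two consecutive gaps beyond $k$ are closed. Hence no three of the oscillators $k,\dots,N-1$ coincide. We have also shown that $F_i^*=O(\nu/N)$ for all $i\ge k$, so \eqref{eq:Fdiff2} becomes
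\[
g_i^*+g_{i+1}^*=\ell\,(1+O(\nu)),\qquad k\le i\le N-2 .
\]
Adding the gaps in pairs, and using \eqref{eq:gapbound} for a possible remaining one, we arrive at \eqref{eq:lags}.

The number $m=N-k$ follows from $F_k^*=0$. For $j<k$ we have $s_j^*=s_{k-1}^*$, so $u^*_{kj}=\nu+O(1/N)$. For $j\ge k$ we have $u^*_{kj}=-\alpha+O(\nu)$. Hence
\[
0=F_k^*/\varepsilon=k\nu+O(1)-m\alpha\,(1+O(\nu)).
\]
Since $m\le n$, we have $k=N(1+O(\nu))$, and \eqref{eq:m} follows. Finally, $g=0$ is saturated if and only if $\lambda\le1$. The rest of (II) therefore follows from the uniqueness asserted in (I).

\section{Stability of the comet}\label{sec:stab}

In this section we complete the proof of (I). Let $g^*$ be a saturated fixed point as above, and let $U^*$ be the set of $g\in U$ with $g_i>0$ whenever $g_i^*>0$. This is a forward invariant neighborhood of $g^*$ in $U$. On $U^*$ we consider Volterra's function
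\begin{equation}\label{eq:V}
V(g)=\sum_{i\in T}d_i\,(g_i-g_i^*\ln g_i),\qquad d_i=N-i ,
\end{equation}
where the logarithmic term is omitted if $g_i^*=0$. Each gap is weighted by the number of oscillators behind it. The increment of $V$ over one burst is
\begin{equation}\label{eq:Phi}
\Phi(g)=V(K(g))-V(g)=\sum_{i\in T}d_i\bigl[g_i(e^{F_i(g)}-1)-g_i^*F_i(g)\bigr].
\end{equation}
The right-hand side is Lipschitz continuous on all of $U$.

Let $\hat g$ be obtained from $g$ by closing the gaps outside $T$. In the Appendix we prove that, for small $\eta$,
\begin{equation}\label{eq:key}
\Phi(\hat g)\le-\frac{\varkappa b}{128}\sum_{i\in T}\Bigl(\sum_{r=i_0}^i(g_r-g_r^*)\Bigr)^2,\qquad g\in U^* .
\end{equation}
This is the last restriction on $\eta$, so the constants $c_N$, $C_N$ and $D$ below may depend on $N$ and $Z$.

Put $G(g)=\sum_{i\notin T}g_i$. Lipschitz continuity gives $\Phi(g)\le\Phi(\hat g)+C_NG(g)$, and \eqref{eq:head} gives $G(K(g))\le e^{-\gamma}G(g)$. For $W=V+DG$ with $D=(C_N+1)/(1-e^{-\gamma})$, we conclude that
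\begin{equation}\label{eq:W}
W(K(g))-W(g)\le\Phi(\hat g)-G(g)\le-c_N|g-g^*|^2,\qquad g\in U^*,
\end{equation}
with $c_N>0$.

The function $W$ is a sum of convex functions of the single gaps, each with a strict minimum on $[0,\infty)$ at $g_i^*$. Its sublevel sets are forward invariant neighborhoods of $g^*$ that shrink to $g^*$, so $g^*$ is stable. Since $W$ is bounded below, summing \eqref{eq:W} along an orbit shows that every orbit in $U^*$ converges to $g^*$. This argument applies to every saturated fixed point in $U$. An orbit with all gaps open converges to each of them, so there is only one. The remaining fixed points are not saturated, and hence unstable. This proves (I) and (II).

Three consequences are worth recording. They hold under the assumptions of (I).

First, every stationary two-cluster state in $U$ with at least three oscillators in the trailing cluster is unstable. This is so even if it is stable within its two-cluster subspace.

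Second, the leading cluster changes by one oscillator at a time. Along a $C^3$-continuous path of admissible PRCs, $g^*$ varies continuously, because it is unique and limits of saturated fixed points are saturated. If $g_i^*=g_{i+1}^*=0$, then \eqref{eq:K} gives exactly
\[
F^*_{i+1}-F^*_i=\ln\frac{1+\varepsilon\nu}{1-\varepsilon\alpha}>0 .
\]
Hence $F_1^*<\dots<F^*_{k-1}\le0$, where $k=N$ if $g^*=0$. At nearby parameters, the gaps $1,\dots,k-2$ remain closed and open gaps remain open. The tail then has $m$ or $m+1$ members. By connectedness, its size cannot skip an integer along the path.

Third, the order parameter $R_1=|N^{-1}\sum_j\exp(\mathrm i\varphi_j)|$ of the comet obeys a cubic law. Normalize $s_0^*=0$. From $R_1^2=N^{-2}\sum_{i,j}\cos(s^*_i-s^*_j)$ and \eqref{eq:width}, the quantity $1-R_1^2$ equals the variance of the lags up to a factor $1+O(\nu^2)$. Only $m=O(\nu N)$ lags are nonzero, so by the Cauchy--Schwarz inequality this variance is $(1+O(\nu))N^{-1}\sum_j(s_j^*)^2$. For $\nu N\ge1$, formulas \eqref{eq:m} and \eqref{eq:lags} now give
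\begin{equation}\label{eq:R}
1-R_1=\frac{\nu^3}{6\alpha b^2}\Bigl(1+O(\nu)+O\bigl(1/(\nu N)\bigr)\Bigr).
\end{equation}

\subsection{A special case}\label{sec:special}

The two ways of losing synchrony meet at PRCs with $Z'(0)=Z'(2\pi)=0$, for which all multipliers equal one. Fix $N$, $\varkappa$ and such a PRC $\bar Z$ satisfying \eqref{eq:standing}. Put $a=\bar Z''(0)$ and $b=\bar Z''(2\pi)$. In this subsection, constants may depend on all of these data.

It was shown in \cite{LY} that, in the $i$-th two-cluster subspace, the return map has second derivative $\varepsilon((N-i)a-ib)$ at $g=0$. These numbers are all negative precisely when
\begin{equation}\label{eq:soft}
(N-1)\,a<b\qquad\text{and}\qquad a<(N-1)\,b .
\end{equation}
If either inequality is strictly reversed, synchrony is unstable for $\bar Z$. We show that \eqref{eq:soft} controls the full dynamics near synchrony, for $\bar Z$ and for all nearby PRCs.

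\begin{itemize}
\item[(IV)] \emph{Assume \eqref{eq:soft}. Then there is a neighborhood $U$ of $g=0$ in the orthant such that the conclusions of (I) hold for every PRC that satisfies \eqref{eq:standing} and is sufficiently $C^2$-close to $\bar Z$. In particular, synchrony is asymptotically stable for $\bar Z$.}
\end{itemize}

For $\bar Z$, the gaps change only by $O(|g|^2)$ during a burst. Expanding \eqref{eq:u}, we find that $L=DF(0)$ is given by
\begin{equation}\label{eq:L}
(Lg)_i=\frac\varepsilon2\Bigl[a\Bigl((N-i)g_i+2\sum_{r>i}(N-r)g_r\Bigr)-b\Bigl(ig_i+2\sum_{r<i}rg_r\Bigr)\Bigr].
\end{equation}
For $g\in\mathbb R^{N-1}$, put $s_i=g_1+\dots+g_i$ and $s_0=0$, and introduce the positive definite form
\[
P(g)=\sum_{i,r}\min(i,r)\,\bigl(N-\max(i,r)\bigr)\,g_ig_r=\sum_{j<l}(s_l-s_j)^2 .
\]
From \eqref{eq:L} we obtain
\[
\sum_i(N-i)g_i(Lg)_i=\frac\varepsilon2\Bigl[a\Bigl(\sum_i(N-i)g_i\Bigr)^2-bP\Bigr],\qquad
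\sum_iig_i(Lg)_i=\frac\varepsilon2\Bigl[aP-b\Bigl(\sum_iig_i\Bigr)^2\Bigr].
\]
The two sums that are squared equal $\sum_j(s_j-s_0)$ and $\sum_j(s_{N-1}-s_j)$. By the Cauchy--Schwarz inequality, their squares are at most $(N-1)P$. If $b>0$, the first form is therefore negative definite by \eqref{eq:soft}, and we take $d_i=N-i$. If $b\le0$, then $a<0$, the second form is negative definite, and we take $d_i=i$.

Write $\langle x,y\rangle=\sum d_ix_iy_i$ and $S(g)=\sum d_ig_i$, and let $U=\{g\ge0:S(g)\le\eta\}$. The derivative $DF(g)$ depends continuously on $g$ and on $Z\in C^2$. For small $\eta$ and $Z$ close to $\bar Z$, we thus have $|F_i|\le1/2$ on $U$ and
\begin{equation}\label{eq:monotone}
\langle g-g',F(g)-F(g')\rangle\le-c\,|g-g'|^2,\qquad g,g'\in U .
\end{equation}
Taking $g'=0$ and using $e^x-1\le x+x^2$ for $|x|\le1/2$, we get
\[
S(K(g))-S(g)\le-c|g|^2+C|g|^3+C|F(0)|\,|g| .
\]
We first fix a small $\eta$, and then make $|F(0)|$ small by taking $Z$ closer to $\bar Z$. Then $K(U)\subset\{S<\eta\}$, and $U$ contains a saturated fixed point $g^*$.

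Define $V$ by \eqref{eq:V}, now with the present weights and with the sum over all gaps. Since $\langle g^*,F^*\rangle=0$ and $F_i(g)^2\le2(F_i^*)^2+C|g-g^*|^2$, formula \eqref{eq:Phi} yields
\[
\Phi(g)\le\langle g-g^*,F(g)-F^*\rangle+\sum_id_ig_i\bigl(F_i^*+2(F_i^*)^2\bigr)+C\eta\,|g-g^*|^2 .
\]
The middle sum is nonpositive, because $-1/2\le F_i^*\le0$. By \eqref{eq:monotone}, $\Phi(g)\le-\frac c2|g-g^*|^2$ for small $\eta$. The argument following \eqref{eq:W} now proves (IV).

In one situation the attractor is particularly simple. Let $a<0<b$, so that $\bar Z$ delays the phase just after the spike and advances it just before. Then \eqref{eq:soft} holds. Suppose that
\[
k_*=\frac{N|a|}{|a|+b}
\]
lies in $(1,N-1)$ and is not an integer, and put $k=\lfloor k_*\rfloor$. \emph{For $Z=\bar Z+\nu\sin\varphi$ with small $\nu>0$, the attractor consists of two clusters of sizes $k$ and $N-k-1$, with one oscillator between them.} Configurations of two clusters and a solitary oscillator are known in Kuramoto networks as cyclops states \cite{Cyc}.

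To prove this, put $\rho_i=(N-i)a+ib$, so that $\rho_k<0<\rho_{k+1}$. By \eqref{eq:L},
\[
(Ly)_i-(Ly)_{i+1}=\frac\varepsilon2\,(\rho_iy_i+\rho_{i+1}y_{i+1}).
\]
Take $y_k=t/|\rho_k|$ and $y_{k+1}=t/\rho_{k+1}$, and let all other components of $y$ vanish. Then $(Ly)_k=(Ly)_{k+1}$, and every other component of $Ly$ is smaller by $\varepsilon t/2$. All entries of $L$ are negative, so we can choose $t>0$ with $(Ly)_k=-\varkappa$. We have $F_i(0)=\varkappa\nu+O(\nu^2)$, and the block of $L$ with indices $k,k+1$ is invertible by the definiteness shown above. The implicit function theorem therefore gives a solution $g=\nu y+o(\nu)$ of $F_k=F_{k+1}=0$ in which all other gaps are closed. Its remaining growth rates are $-\varepsilon t\nu/2+o(\nu)<0$. Hence it is the saturated fixed point.

\section{An example}\label{sec:example}

The simulations in \cite{LY} use the family
\[
Z_\beta(\varphi)=1-\cos\Bigl(\frac{1-2\beta}{2\pi}\varphi^2+2\beta\varphi\Bigr),\qquad \beta\in[0,1].
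\]
Both of its slopes vanish at the threshold, and its curvatures there are $Z_\beta''(0)=4\beta^2$ and $Z_\beta''(2\pi)=4(1-\beta)^2$. We unfold it as
\[
Z(\varphi)=Z_\beta(\varphi)-\frac{\alpha-\nu}2\sin\varphi-(\alpha+\nu)\sin\frac\varphi2 .
\]
This PRC has the same curvatures at the threshold, and its slopes are $Z'(0)=-\alpha$ and $Z'(2\pi)=\nu$.

For fixed $\alpha>0$, $\beta<1$ and small $|\nu|$, statements (I) and (II) apply whenever the phase order is preserved. Take, for instance, $\alpha=1$, $\beta=1/2$ and $1/N\ll\nu\ll1$. To leading order, the tail then contains $\nu N$ oscillators and has length $\nu$, and $1-R_1=\nu^3/6$. If $Z_\beta$ is replaced by $-Z_\beta$, the multipliers of the synchronous state remain the same, but (III) applies instead.

For $\alpha$ and $\nu$ both close to zero, condition \eqref{eq:soft} reads $\beta<1/(1+\sqrt{N-1})$. In this range, (IV) gives a unique local attractor for all sufficiently small $\alpha$ and $\nu$ of either sign.

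\section{Discussion}

We have determined the dynamics near synchrony when one slope of the PRC at the threshold changes sign, the other slope is negative, and the curvature on the critical side does not vanish. Each unstable multiplier belongs to a split of the population into two clusters, which suggests that two-cluster states should take over. In the supercritical case, the splits combine into a single state instead. By \eqref{eq:mult}, synchrony has $\nu N\alpha^{-1}(1+O(\nu))+O(1)$ unstable multipliers for small $\nu>0$. To this accuracy, that is the number \eqref{eq:m} of oscillators in the tail. The fraction of oscillators in the tail, its length and its density are, to leading order, $\nu/\alpha$, $\nu/b$ and $b/\alpha$. They depend only on the PRC at the threshold, and not on the coupling strength.

The results are local in phase space, and other attractors may exist away from synchrony. In the case (III) we have not determined where the orbits go after leaving $U$. We have also not decided for which parameters the tail contains coinciding pairs. For PRCs with two vanishing slopes, the neighborhoods in (IV) may shrink as $N$ grows.

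\section{Appendix}

We prove \eqref{eq:key}, under the assumptions $b>0$ and $n\ge1$ of Sec.~\ref{sec:shape}. Let $g\in U^*$ with $g_i=0$ for $i\notin T$. We follow $g$ and $g^*$ through one burst, and indicate by a superscript $t$ the state after $t$ pulses. In both states the oscillators $0,\dots,i_0-1$ coincide, and we normalize their lags to zero at every stage. Put
\[
X_i^t=s_i^t-s_i^{*t},\qquad \|X\|^2=\sum_{i\in T}X_i^2 .
\]
Then $|X_i^t|\le\eta$, and $X_i^t=0$ for $i<i_0$. The sum in \eqref{eq:key} is $\|X^0\|^2$.

To remove the variation of $g^*$ during the burst, define
\[
V^t=\sum_{i\in T}d_i\Bigl(\frac{g_i^t}{\Lambda_i^t}-g_i^*\ln\frac{g_i^t}{\Lambda_i^t}\Bigr).
\]
Clearly $V^0=V(g)$. By saturation, $\Lambda_i^N=e^{F_i^*}\le1$, with equality if $g_i^*>0$. Hence $V^N\ge V(K(g))$, and
\begin{equation}\label{eq:telescope}
\Phi(g)\le\sum_{t=0}^{N-1}(V^{t+1}-V^t).
\end{equation}

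\subsection{The effect of a single pulse}

Let the step from $t$ to $t+1$ be the pulse of oscillator $j$. We write $u_i=u_{ij}$ and put
\[
Y_i=X_i^t-X_j^t,\qquad Q_i=Y_{i-1}^2+Y_{i-1}Y_i+Y_i^2,\qquad \sigma_i=g_i^t+g_i^{*t}.
\]
Then $|Y_i|\le2\eta$, $Y_j=0$, $Y_{i_0-1}=-X_j^t$ and $Y_i-Y_{i-1}=g_i^t-g_i^{*t}$. The number $Q_i$ lies between $\frac12$ and $\frac32$ times $Y_{i-1}^2+Y_i^2$. We also use the weights $\omega_i=d_i/\Lambda_i^{t+1}$ for $i\in T$, and $\omega_N=0$. Since $d_i\le n$, the estimates \eqref{eq:Lambda}, \eqref{eq:gapbound} and \eqref{eq:Lambdadiff} imply
\begin{equation}\label{eq:omega}
\omega_i-\omega_{i+1}=1+O(\eta),\qquad 0<\omega_i\le2n,\qquad d_ig_i^*+\omega_ig_i^{*t}\le C\eta,\qquad i\in T.
\end{equation}

The pulse multiplies $g_i^t/\Lambda_i^t$ by $1+q_i$, where
\[
q_i=\frac{\varepsilon(u_i-u_i^*)}{1+\varepsilon u_i^*},\qquad |q_i|\le C\varepsilon\,(|Y_{i-1}|+|Y_i|)\le\frac12 .
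\]
From $-\ln(1+q)\le-q+q^2$ for $|q|\le1/2$, we obtain
\begin{equation}\label{eq:step}
V^{t+1}-V^t\le\varepsilon\sum_{i\in T}\omega_i(Y_i-Y_{i-1})(u_i-u_i^*)+\sum_{i\in T}d_ig_i^*q_i^2 .
\end{equation}
By \eqref{eq:omega}, the last sum is at most $C\varepsilon\eta\,(\|Y\|^2+(X_j^t)^2)$.

To treat the first sum, we interpolate between the two states by $x_i^\theta=s_i^{*t}-s_j^{*t}+\theta Y_i$, $0\le\theta\le1$. The interpolated states are ordered, have width at most $\eta$, and satisfy $0\le x_i^\theta-x_{i-1}^\theta\le\sigma_i$. With the branch $h_\pm$ chosen as in \eqref{eq:u},
\begin{align*}
u_i-u_i^*&=\int_0^1\!\!\int_0^1h_\pm''\bigl((1-\tau)x_{i-1}^\theta+\tau x_i^\theta\bigr)\,\bigl((1-\tau)Y_{i-1}+\tau Y_i\bigr)\,d\tau\,d\theta\\
&=\frac{\chi_i}2\,(Y_{i-1}+Y_i)+O\bigl(\sigma_i(|Y_{i-1}|+|Y_i|)\bigr),\qquad \chi_i=\int_0^1h_\pm''(x_i^\theta)\,d\theta .
\end{align*}
Thus
\[
(Y_i-Y_{i-1})(u_i-u_i^*)=\frac{\chi_i}2\,(Y_i^2-Y_{i-1}^2)+O(\sigma_iQ_i).
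\]
For $i\ne j$, the numbers $\chi_i$ and $\chi_{i+1}$ involve the same branch of $h$, so $|\chi_i-\chi_{i+1}|\le M\sigma_{i+1}$. For $i=j$ the branch changes, but $Y_j=0$. In both cases $|\chi_i-\chi_{i+1}|\,Y_i^2\le C\sigma_{i+1}Q_{i+1}$. Summation by parts now gives
\begin{equation}\label{eq:parts}
\sum_{i\in T}\omega_i(Y_i-Y_{i-1})(u_i-u_i^*)\le\frac12\sum_{i\in T}(\omega_i-\omega_{i+1})\chi_iY_i^2+Cn(X_j^t)^2+CE,
\end{equation}
where $E=\sum_{i\in T}\omega_i\sigma_iQ_i$.

The error $E$ cannot be estimated term by term. A single gap of $g$ may be as large as $\eta$, while its weight may be of order $n$. We use instead that $\sigma_i=(Y_i-Y_{i-1})+2g_i^{*t}$, and hence
\[
\sigma_iQ_i=Y_i^3-Y_{i-1}^3+2g_i^{*t}Q_i .
\]
A second summation by parts and \eqref{eq:omega} yield
\[
E=\sum_{i\in T}(\omega_i-\omega_{i+1})Y_i^3-\omega_{i_0}Y_{i_0-1}^3+2\sum_{i\in T}\omega_ig_i^{*t}Q_i\le C\eta\,\bigl(\|Y\|^2+n(X_j^t)^2\bigr).
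\]
Only the gaps of $g^*$ need to be of order $1/N$ here. This parallels the relative entropy method for conservation laws \cite{Daf}, where only the reference solution has to be Lipschitz continuous.

Combining the bound on $E$ with \eqref{eq:step} and \eqref{eq:parts}, we find
\[
V^{t+1}-V^t\le\frac\varepsilon2\sum_{i\in T}(\chi_i+C\eta)\,Y_i^2+C\varepsilon n\,(X_j^t)^2 .
\]
If $j<i_0$, then $X_j^t=0$ and $Y=X^t$, and $\chi_i\le-b/2$ for all $i\in T$ by \eqref{eq:hbounds}. If $j\in T$, we use $|\chi_i|\le M$ and $\|Y\|^2\le2\|X^t\|^2+2n(X_j^t)^2$. For small $\eta$, this gives
\begin{equation}\label{eq:cases}
V^{t+1}-V^t\le\begin{cases}-\dfrac{\varepsilon b}8\,\|X^t\|^2,&j<i_0,\\[8pt] C\varepsilon\,\bigl(\|X^t\|^2+n(X_j^t)^2\bigr),&j\in T .\end{cases}
\end{equation}

\subsection{Summation over a burst}

It remains to compare the vectors $X^t$ at different stages. In our normalization, the pulse of $j$ changes $s_i$ by $\varepsilon(h(s_i-s_j)-h(-s_j))$. If $j<i_0$, then $s_j=s_j^*=0$. Since $|h_+'|\le C\eta$ on $[0,\eta]$, the difference $X_i$ then changes by at most $C\varepsilon\eta|X_i|$. If $j\in T$, it changes by at most $\varepsilon M(|X_i|+2|X_j|)$, because $h$ has Lipschitz constant $M$.

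Let $\bar X_i=\max_t|X_i^t|$. Adding these changes over the burst, and using $n\le\eta N$, we obtain for every stage $t$
\[
\bar X_i\le|X_i^t|+C\eta\bar X_i+\frac CN\sum_{j\in T}\bar X_j .
\]
As a vector indexed by $i\in T$, the last term has norm at most $C(n/N)\|\bar X\|\le C\eta\|\bar X\|$. Hence $\|\bar X\|\le2\|X^t\|$ for all $t$ if $\eta$ is small.

There are $i_0\ge N/2$ pulses of the first kind in \eqref{eq:cases}. Together they contribute at most $-\varkappa b\|\bar X\|^2/64$. The $n$ pulses of the second kind contribute at most
\[
C\varepsilon\Bigl(n\|\bar X\|^2+n\sum_{j\in T}\bar X_j^2\Bigr)\le C\eta\|\bar X\|^2 .
\]
For small $\eta$, inequality \eqref{eq:telescope} therefore gives
\[
\Phi(g)\le-\frac{\varkappa b}{128}\|\bar X\|^2\le-\frac{\varkappa b}{128}\|X^0\|^2,
\]
which is \eqref{eq:key}.

\end{document}
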